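# Limits of Period and Signal Reconstruction from Trains of Samples in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short trains of equidistant samples of a periodic signal form a closed curve. Rupniewski showed that, under a covering condition, this curve determines the period. We ask how many trains are needed when the samples carry Gaussian noise of known variance $\sigma^2$. Our bounds concern the worst case over signals with $k$ bounded derivatives that satisfy a uniform covering condition. The train length is fixed, and the ratio of the sampling period to the signal period lies in a fixed subinterval of $(0,\frac12)$.

If the starting times are uniformly distributed, then finding the period to a small accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(\log(2+\sigma^2\log(1/\varepsilon)))}$ trains, for all $\sigma\ge\sqrt\varepsilon$. Thus at no fixed noise level do polynomially many trains suffice. If the density of the starting times is unknown, the number grows to $\exp(\varepsilon^{-\Theta(1)})$ for fixed $\sigma$. Recovering the waveform takes exponentially many trains even if that density and the period are known. The lower bounds for the period rest on a signal whose curve of trains is not pluripolar and satisfies a Markov inequality.

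## 1. Introduction

A few samples of a periodic signal $s$, taken at an unknown moment, say little about its period $T$. A large collection of such trains says much more. A train of length $d$ with sampling period $\tau$ and starting time $t$ is the point

$$\mathbf s_{d,\tau}(t)=[s(t),\,s(t+\tau),\,\dots,\,s(t+(d-1)\tau)]\in\mathbb R^d .$$

As $t$ varies, this point traces a closed curve. Rupniewski [1] proved that the curve determines $T$, through a rotation number, if $\tau<T/2$ and $\mathbf s_{d-1,\tau}$ is a covering map. If $\tau/T$ is irrational, the curve also determines $s$ up to a time shift. In contrast to [2, 3], no distribution of the starting times is used. He proposed the construction of consistent period estimators from finitely many trains as a further problem.

We show how far these results can be carried when the samples contain Gaussian noise. Fix the noise level and a class of $C^k$ signals that satisfy the hypotheses of [1] uniformly (Section 2). The worst-case number of trains needed for accuracy $\varepsilon$ is then as follows.

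| Quantity | Starting times | Number of trains |
|---|---|---|
| period (Theorem 1) | uniform | $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$ |
| period (Theorem 2) | unknown density near the uniform one | $\exp(\varepsilon^{-\Theta(1)})$ |
| waveform, period known (Theorem 3) | uniform | at least $\exp(\varepsilon^{-1/(d(k+1))})$ |

The first row is the main result. It says that consistent period estimators exist and that the best error attainable from $n$ trains is $\exp(-\Theta(\log n/\log\log n))$. The second row shows that the distribution of the starting times, which is dispensable without noise, is worth an exponential factor with noise.

The closest earlier work is [4], which gives an algorithm for noisy trains with uniform starting times. The algorithm is tested experimentally, and a rate $n^{-1/3}$ is anticipated for one of its stages, but no error bound is proved. By our results, no algorithm has a polynomial worst-case rate in Gaussian noise. This differs from the case of known sampling times, where the period can be estimated at parametric rates [5]. Genovese et al. [6] proved that a manifold observed in Gaussian noise can be located only at a logarithmic rate. Theorem 3 is in the same spirit. Their bound says nothing about the period, which by Theorem 1 can be found faster than any power of $1/\log n$.

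Several tools are borrowed. Matching moments for lower bounds, and estimating polynomials without bias for upper bounds, are established methods [7, 8, 9]. Lemma 4 is a form of the classical expression of a rotation number as a mean displacement [10]. Diederich and Fornæss [11] discovered that a smooth curve can fail to be pluripolar. Lemma 6 is a quantitative counterpart of their example for real curves of sample trains, and we prove it directly.

The next two sections relate noisy trains to moments, and moments to the rotation number. Section 4 constructs the signal behind the lower bounds for the period. Sections 5 and 6 treat the period and the waveform, and Section 7 concludes.

## 2. Noisy trains and their moments

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|u|_{\mathbb T}$ be the distance from $u$ to $\mathbb Z$. We describe a signal by its ratio $\alpha=\tau/T$ and its waveform $f(u)=s(Tu)$, $u\in\mathbb T$. Its trains are

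$$\mathbf f_{d,\alpha}(u)=[f(u),\,f(u+\alpha),\,\dots,\,f(u+(d-1)\alpha)],$$

with coordinates $x_0,\dots,x_{d-1}$, and its *curve* is $\mathbf f_{d,\alpha}(\mathbb T)$. We use the submultiplicative norm $\|f\|_{C^k}=\sum_{j\le k}\|f^{(j)}\|_\infty/j!$.

**Definition.** Fix integers $d\ge3$ and $k\ge1$, and numbers $L,\kappa>0$ and $0<\alpha_1<\alpha_2<\frac12$. The class $\mathcal F$ consists of the pairs $(f,\alpha)$ with real $f\in C^k(\mathbb T)$, $\|f\|_{C^k}<L$, $\alpha_1<\alpha<\alpha_2$, and

$$\inf_{u\ne v}\frac{|\mathbf f_{d-1,\alpha}(u)-\mathbf f_{d-1,\alpha}(v)|}{|u-v|_{\mathbb T}}>\kappa. \tag{1}$$

Condition (1) is a uniform version of the covering condition of [1]. The class is open in $C^k(\mathbb T)\times\mathbb R$, because $\mathbf f_{d-1,\alpha}$ depends continuously on $(f,\alpha)$ in the $C^1$ norm. We assume throughout that $\mathcal F$ is not empty.

**Example 1.** For $f(u)=\sin2\pi u$, the map $\mathbf f_{2,\alpha}$ is an invertible linear image of a uniformly traversed circle. Hence $\mathcal F$ is not empty if $L$ is large and $\kappa$ is small.

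A *model* is a triple $(f,\alpha,p)$, where $(f,\alpha)\in\mathcal F$ and $p$ is a probability density on $\mathbb T$ with $\|p-1\|_{C^k}\le\frac12$. It is *uniform* if $p=1$. The data are

$$Y_i=\mathbf f_{d,\alpha}(U_i)+\sigma Z_i,\qquad i=1,\dots,n.$$

Here the unobserved $U_i$ have density $p$, the $Z_i$ are standard Gaussian vectors, all these variables are independent, and $\sigma>0$ is known.

**Definition.** $N(\varepsilon,\sigma)$ is the least $n$ for which some estimator satisfies $|\hat\alpha-\alpha|\le\varepsilon$ with probability at least $2/3$ in every uniform model. $\widetilde N(\varepsilon,\sigma)$ is the corresponding number for all models.

Accuracy in $\alpha$ equals relative accuracy in $T$ up to a constant factor. The law of the data depends continuously on $(f,\alpha)$ in total variation. Therefore neither number changes if $\mathcal F$ is replaced by a dense subset. In particular, assuming that $\tau/T$ is irrational does not help.

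The letters $c,C$ denote positive constants that depend only on $\mathcal F$ and may change from line to line. Put $B=\sqrt d\,L$, so that $\mathbf f_{d,\alpha}$ is bounded by $B$ and is $B$-Lipschitz. For a polynomial $P$, let $|P|_1$ be the sum of the moduli of its coefficients, and let $\|P\|_X=\sup_X|P|$. If $\mu,\mu'$ are the laws of a noiseless train in two models, we put

$$\Delta_K=\max_{|\beta|\le K}\Big|\int x^\beta\,d(\mu-\mu')\Big| .$$

There are at most $(K+1)^d\le2^{dK}$ multi-indices $\beta$ in this maximum. The first lemma is standard, cf. [7, 8, 9].

**Lemma 1.** *Let $K\ge1$.*

*(a) Suppose that two models have $\Delta_K=0$ and that $\sigma^2K\ge2eB^2$. A test between them that is correct with probability at least $2/3$ in both needs*

$$n\ge\tfrac13\big(\sigma^2K/(eB^2)\big)^{K/2}.$$

*(b) Let $0<\zeta<1$. From $n\ge\zeta^{-2}(2+\sigma^2K)^{CK}$ trains one can select a model that, with probability at least $2/3$, has $\Delta_K\le\zeta$ relative to the true model. The same holds within the uniform models.*

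*Proof.* (a) Let $\nu=\mu-\mu'$, let $\phi$ be the density of the noise, and put $r=eB^2/(\sigma^2K)\le\frac12$. By the Cauchy–Schwarz inequality,

$$\|\nu*\phi\|_{L^1}^2\le\int\frac{(\nu*\phi)^2}{\phi}=\iint e^{\langle x,y\rangle/\sigma^2}d\nu(x)\,d\nu(y)\le4\sum_{j>K}\frac{(B/\sigma)^{2j}}{j!}\le4r^K .$$

So the laws of $n$ trains are within $nr^{K/2}$ in total variation. The test requires a distance of at least $1/3$.

(b) Put $H_\beta(y)=\mathbb E(y+\mathrm i\sigma Z')^\beta$, where $Z'$ is an independent standard Gaussian vector. The coordinates of $Z+\mathrm iZ'$ are independent and rotation invariant, so $\mathbb EH_\beta(Y)=\int x^\beta d\mu$. The modulus of each coordinate has $2j$-th moment $2^jj!$. Hence

$$\mathbb EH_\beta(Y)^2\le(1+L+\sigma\sqrt{2K})^{2K}\qquad\text{for }|\beta|\le K.$$

By Chebyshev's inequality, with probability at least $2/3$ all sample means of the $H_\beta$ are within $\zeta/3$ of the true moments. Fix a sequence of models whose moment vectors are dense among those of the models considered. Select the first one whose moments are within $2\zeta/3$ of the sample means. ∎

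**Lemma 2.** *There is a constant $C_0$ such that, for all large $K$, the curves of any two models with $\Delta_K\le C_0^{-K}$ are within Hausdorff distance $K^{-1/3}$.*

*Proof.* Suppose that a point $x=\mathbf f_{d,\alpha}(u_0)$ of the first curve is farther than $K^{-1/3}$ from the second. The polynomial

$$P(y)=\big(1-|y-x|^2/(4B^2)\big)^{\lfloor K/2\rfloor}$$

is nonnegative on both curves and is at most $\exp(-cK^{1/3})$ on the second. It is at least $\frac12$ at $\mathbf f_{d,\alpha}(u)$ whenever $|u-u_0|_{\mathbb T}\le K^{-1/2}$. Since $p\ge\frac12$, for large $K$ we obtain

$$1/K\le\int P\,d(\mu-\mu')\le|P|_1\Delta_K\le C^K\Delta_K .$$

This is impossible if $C_0$ is large. The roles of the two curves are symmetric. ∎

## 3. Rotation number from moments

The ratio $\alpha$ is the rotation number used in [1]. We first show that it is a Lipschitz function of the curve.

**Lemma 3.** *Let the curves of $(f,\alpha),(g,\alpha')\in\mathcal F$ be within Hausdorff distance $\eta$, where $0<\eta\le c$. Then $|\alpha-\alpha'|\le C\eta$, and there is a continuous map $h\colon\mathbb T\to\mathbb T$ of degree one such that*

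$$|\mathbf g_{d,\alpha'}(u)-\mathbf f_{d,\alpha}(h(u))|\le C\eta\qquad\text{for all }u. \tag{2}$$

*Proof.* Take a grid of mesh at most $\eta$ in $\mathbb T$. At each node choose $h(u)$ so that the left side of (2) is at most $\eta$. By (1), the values at neighbouring nodes are within $C\eta$. Interpolation along the short arcs gives a continuous $h$ that satisfies (2).

Exchanging the two signals gives a map $\tilde h$. By (1), $h\circ\tilde h$ is within $C\eta<\frac12$ of the identity. So the degree $w$ of $h$ is $\pm1$.

Apply (2) at $u$ to the last $d-1$ coordinates, and at $u+\alpha'$ to the first $d-1$ coordinates. Together with (1), this gives

$$|h(u+\alpha')-h(u)-\alpha|_{\mathbb T}\le C\eta .$$

A lift of $h$ is the sum of $wu$ and a periodic function. For this lift, the continuous function $h(u+\alpha')-h(u)-\alpha$ stays within $C\eta$ of a single integer, and its mean is $w\alpha'-\alpha$. Since $\alpha+\alpha'\in(2\alpha_1,2\alpha_2)$, small $\eta$ forces $w=1$. The integer is then $0$. ∎

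For uniform starting times more is true. Locally, the ratio is the expectation of an analytic function of a single train.

**Lemma 4.** *There is $\eta_0>0$ with the following property. For each $(f,\alpha)\in\mathcal F$ there is a complex polynomial $W$ on $\mathbb R^d$ with $\deg W\le C$ and $|W|_1\le C$. If the curve of $(g,\alpha')\in\mathcal F$ is within Hausdorff distance $\eta_0$ of the curve of $(f,\alpha)$, then $|W-1|\le\frac12$ on it, and*

$$\alpha'-\alpha=\frac1{2\pi}\int_0^1\operatorname{Im}\log W(\mathbf g_{d,\alpha'}(u))\,du, \tag{3}$$

*where the logarithm is the principal one.*

*Proof.* By (1), the map $\mathbf f_{d-1,\alpha}(u)\mapsto e^{2\pi\mathrm iu}$ is $(2\pi/\kappa)$-Lipschitz. Extend its real and imaginary parts to $[-L,L]^{d-1}$ with the same Lipschitz constant, and approximate them by Bernstein polynomials. This gives a polynomial $G$ with $\deg G\le C$, $|G|_1\le C$, and

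$$|G(\mathbf f_{d-1,\alpha}(u))-e^{2\pi\mathrm iu}|\le1/20 .$$

Put

$$W(x)=e^{-2\pi\mathrm i\alpha}\,G(x_1,\dots,x_{d-1})\,\overline{G(x_0,\dots,x_{d-2})}.$$

On the curve of $(f,\alpha)$ we have $|W-1|\le1/9$. For small $\eta_0$ it follows that $|W-1|\le\frac12$ on the curve of $(g,\alpha')$.

By (2), for small $\eta_0$ the loop $G(\mathbf g_{d-1,\alpha'}(u))$ stays within $1/10$ of $e^{2\pi\mathrm ih(u)}$. It therefore winds once around $0$, and equals $\exp(2\pi\mathrm iu+\theta(u))$ with $\theta$ continuous and periodic. Hence, for a fixed integer $j$,

$$\log W(\mathbf g_{d,\alpha'}(u))=2\pi\mathrm i(\alpha'-\alpha+j)+\theta(u+\alpha')+\overline{\theta(u)} .$$

So the right side of (3) equals $\alpha'-\alpha+j$. Its modulus is at most $1/12$, because $|W-1|\le\frac12$. As $|\alpha'-\alpha|<\frac12$, we get $j=0$. ∎

## 4. A thick curve of trains

For the lower bounds we need a curve on which polynomials behave as they do on a solid body. We use three classical facts [12].

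- If a real polynomial $Q$ of one variable has degree at most $K$ and $|Q|\le1$ on $[-1,1]$, then $|Q'|\le K^2$ there (Markov).
- The same $Q$ satisfies $|Q(1+\xi)|\le e^{K\sqrt{2\xi}}$ for $\xi\ge0$ (Chebyshev).
- For a fixed cube $X$, every polynomial $P$ of degree at most $K$ satisfies $|P|_1\le C_X^K\|P\|_X$. This follows by expanding $P$ in products of Chebyshev polynomials.

We also need an inequality of Bernstein–Walsh type.

**Lemma 5.** *Let $I\subset[-1,1]$ be a closed interval of length $|I|>0$, let $M$ be a positive integer, and put $\Omega=\{u\in\mathbb T:\cos2\pi Mu\in I\}$. Every trigonometric polynomial $\varphi$ of degree at most $J$ satisfies*

$$\|\varphi\|_{\mathbb T}\le(8/|I|)^{J/M}\|\varphi\|_\Omega .$$

*Proof.* The Green function of $\mathbb C\setminus I$ is $g_I(z)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$, where $z\mapsto\zeta$ is the affine map taking $I$ onto $[-1,1]$. It is continuous, harmonic off $I$, zero on $I$, and equal to $\log|z|+O(1)$ at infinity. On $[-1,1]$ it is at most $\log(8/|I|)$.

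Regard $\varphi$ as a Laurent polynomial in $z=e^{2\pi\mathrm iu}$, and $\Omega$ as a subset of the unit circle. The function

$$\log|\varphi(z)|-\frac JM\,g_I\Big(\frac{z^M+z^{-M}}2\Big)$$

is subharmonic on $\mathbb C\setminus(\Omega\cup\{0\})$. It is bounded above near $0$ and $\infty$, so these singularities are removable. By the maximum principle it is at most $\log\|\varphi\|_\Omega$ everywhere. Now take $|z|=1$. ∎

Put $D=2d-1$. Given a ratio $\alpha^*$, the *extended train* of a function $g$ is

$$\mathcal Eg(u)=[g(u+j\alpha^*)]_{|j|<d}\in\mathbb R^D,$$

with coordinates $x_{-(d-1)},\dots,x_{d-1}$.

**Lemma 6.** *There are a pair $(f^*,\alpha^*)\in\mathcal F$ and a constant $A>1$ with the following property. Let $\Gamma=\mathcal Ef^*(\mathbb T)$. For every $K\ge2$ and every real polynomial $P$ on $\mathbb R^D$ of degree at most $K$,*

$$|P|_1\le A^K\|P\|_\Gamma, \tag{4}$$

$$|\nabla P(x)|\le K^A\|P\|_\Gamma\quad\text{whenever }\operatorname{dist}(x,\Gamma)\le K^{-A}, \tag{5}$$

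$$\|P\|_\Gamma\le K^A\|P\circ\mathcal Ef^*\|_{L^2(\mathbb T)}. \tag{6}$$

Inequality (4) says that $\Gamma$ is not pluripolar, and (5) is a Markov inequality. The relation between such properties for general compact sets is treated in [13], which we do not need here.

*Proof.* **Construction.** Since $\mathcal F$ is open, it contains a pair $(g,\alpha^*)$ in which $g$ is a trigonometric polynomial and $\alpha^*$ is a reduced fraction with denominator $q\ge D$. Let $\psi_1,\dots,\psi_D$ be a basis of the real trigonometric polynomials of degree less than $d$, and put $\psi_{i+D}=\psi_i$.

The $D$ points $u+j\alpha^*$, $|j|<d$, are distinct in $\mathbb T$. A nonzero trigonometric polynomial of degree less than $d$ has at most $D-1$ zeros. So for every $u$ the vectors $\mathcal E\psi_1(u),\dots,\mathcal E\psi_D(u)$ form a basis of $\mathbb R^D$. By compactness there is $c_0>0$ such that, for every $u$, a vector of length at most $c_0$ has all its coordinates in this basis in $[-1,1]$.

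Put $M_l=2^{2^l}$ and $a_l=M_l^{-k-1}$, so that $M_{l+1}=M_l^2$ and $a_{l+1}=a_l^2$. For a large integer $l_0$ and $l\ge l_0$, define

$$f_l(u)=g(u)+\sum_{i=l_0}^{l-1}a_i\cos(2\pi qM_iu)\,\psi_i(u),\qquad f^*=\lim_{l\to\infty}f_l .$$

The $i$-th term has $C^k$ norm $O(1/M_i)$. Hence $(f^*,\alpha^*)\in\mathcal F$ if $l_0$ is large. Because $q\alpha^*$ is an integer,

$$\mathcal Ef_{l+1}(u)=\mathcal Ef_l(u)+a_l\cos(2\pi qM_lu)\,\mathcal E\psi_l(u). \tag{7}$$

Let $X_l$ be the tube formed by the points

$$\mathcal Ef_l(u)+\sum_{i=l}^{l+D-1}w_i\,\mathcal E\psi_i(u),\qquad u\in\mathbb T,\quad|w_i|\le a_i . \tag{8}$$

These tubes converge to $\Gamma$ in the Hausdorff metric.

**Passing from one tube to the next.** Fix the numbers $w_i$ in (8), and let $\varphi(u)$ be the value of $P$ at the point (8). If $l_0$ is large, $\varphi$ is a trigonometric polynomial of degree at most $2qM_{l-1}K$. By (7) and the identity $\psi_{l+D}=\psi_l$, the point (8) lies in $X_{l+1}$ whenever

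$$|w_l-a_l\cos(2\pi qM_lu)|\le a_{l+D}.$$

This condition says that the cosine lies in a certain subinterval of $[-1,1]$, whose length is at least $a_{l+D}$. Lemma 5 with $M=qM_l$ gives

$$\|P\|_{X_l}\le\exp\big(2KM_l^{-1/2}\log(8/a_{l+D})\big)\,\|P\|_{X_{l+1}} .$$

Here $\log(1/a_{l+D})=(k+1)2^D\log M_l$. For large $l_0$, the exponents with indices $l,l+1,\dots$ therefore add up to at most $KM_l^{-1/3}$. Iterating and passing to the limit, we obtain

$$\|P\|_{X_l}\le\exp(KM_l^{-1/3})\,\|P\|_\Gamma\qquad\text{for all }l\ge l_0. \tag{9}$$

The tube $X_{l_0}$ contains a fixed cube, so (4) follows.

**Proof of (5).** Let $l\ge l_0$ be the least index with $M_l\ge K^3$. Then $M_l\le\max(M_{l_0},K^6)$, and $\|P\|_{X_l}\le e\|P\|_\Gamma$ by (9). Put $r=c_0a_{l+D}$, so that $r\ge K^{-C}$.

By (7), a point $x$ within distance $r$ of $\mathcal Ef^*(u)$ can be written in the form (8) with the slightly weaker bounds

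$$|w_i|\le a_i+\sum_{j\ge l+D}a_j+a_{l+D}\le a_i+3a_{l+D}\le(1+3a_l)\,a_i .$$

The last step uses $a_{l+D}=a_{l+D-1}^2\le a_la_i$. Apply Chebyshev's bound on the line through $\mathcal Ef_l(u)$ and $x$. Since $a_l\le K^{-6}$,

$$|P(x)|\le e^{K\sqrt{6a_l}}\|P\|_{X_l}\le e^2\|P\|_\Gamma .$$

Markov's inequality on segments of length $r$ now gives $|\nabla P|\le2e^2K^2r^{-1}\|P\|_\Gamma$ within distance $r/2$ of $\Gamma$. This proves (5).

**Proof of (6).** By (5), the function $P\circ\mathcal Ef^*$ has Lipschitz constant at most $CK^A\|P\|_\Gamma$. Its modulus is thus at least $\frac12\|P\|_\Gamma$ on an interval of length $cK^{-A}$. Increasing $A$ gives (6). ∎

From now on, $f^*$, $\alpha^*$ and $A$ are fixed.

## 5. Period reconstruction

We first show that an exponentially small change of the period can be hidden exactly from all moments up to order $K$.

**Lemma 7.** *There is $A_1>1$ such that the following holds for all large $K$ and all $|\delta|\le A_1^{-K}$. For some waveform $f$, the pair $(f,\alpha^*+\delta)$ lies in $\mathcal F$, and the uniform models of this pair and of $(f^*,\alpha^*)$ have $\Delta_K=0$.*

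*Proof.* The moments of a uniform model are

$$m_\beta(f,\alpha)=\int_0^1\prod_{i=0}^{d-1}f(u+i\alpha)^{\beta_i}\,du .$$

If $\beta_0=0$, shifting the entries of $\beta$ one place to the left does not change this integral. So it suffices to match the moments with $|\beta|\le K$ and $\beta_0\ge1$. Let $m(f,\alpha)$ be the vector of these moments, and let $\beta$ range over these indices.

Differentiate $m_\beta$ at $(f^*,\alpha^*)$ with respect to the waveform, in a direction $v$. In the term coming from the $j$-th factor, substitute $u-j\alpha^*$ for $u$. The derivative becomes $\int v\cdot(P_\beta\circ\mathcal Ef^*)\,du$, where

$$P_\beta=\frac{\partial}{\partial x_0}\sum_{j=0}^{d-1}\ \prod_{i=0}^{d-1}x_{i-j}^{\beta_i}.$$

Each term with $j\ge1$ is divisible by $x_{-j}$, because $\beta_0\ge1$. The term with $j=0$ is $\beta_0x^\beta/x_0$. It contains no variable of negative index, and different $\beta$ give different monomials. Consequently, for every real vector $z=(z_\beta)$,

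$$\Big|\sum_\beta z_\beta P_\beta\Big|_1\ge|z| .$$

Put $v_z=\sum_\beta z_\beta\,P_\beta\circ\mathcal Ef^*$. By (4) and (6), $\|v_z\|_{L^2}\ge A^{-K}K^{-A}|z|$.

Let $\Sigma$ be the Gram matrix of the functions $P_\beta\circ\mathcal Ef^*$ in $L^2(\mathbb T)$. It is the derivative of $z\mapsto m(f^*+v_z,\alpha^*)$ at $z=0$. Define $R$ by

$$m(f^*+v_z,\alpha^*+\delta)-m(f^*,\alpha^*)=\Sigma z+R(z,\delta).$$

For $\Lambda=C^K$ with a large constant $C>1$, we have

$$\|\Sigma^{-1}\|\le\Lambda,\qquad\|v_z\|_{C^k}\le\Lambda|z|,\qquad|R(z,\delta)|\le\Lambda(|z|^2+|\delta|)\ \text{ if }\Lambda|z|\le1 .$$

The first bound follows from $z^{\mathsf T}\Sigma z=\|v_z\|_{L^2}^2$. The second follows from submultiplicativity of the norm. For the third, each integrand is a product of at most $K$ factors, and each factor is bounded by $L+1$ together with its derivative. Removing $\delta$ thus changes the integral by at most $e^{O(K)}|\delta|$. The terms of order at least two in $v_z$ contribute at most $e^{O(K)}\|v_z\|_\infty^2$.

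Let $|\delta|\le1/(4\Lambda^4)$. The continuous map $z\mapsto-\Sigma^{-1}R(z,\delta)$ sends the ball $|z|\le1/(2\Lambda^2)$ into itself. By Brouwer's theorem it has a fixed point $z$, and $f=f^*+v_z$ has the required moments. Since $\|v_z\|_{C^k}\le1/(2\Lambda)$ and $\mathcal F$ is open, $(f,\alpha^*+\delta)\in\mathcal F$ for large $K$. ∎

Lemmas 4 and 7 together show that the moments up to order $K$ determine the period to within $e^{-\Theta(K)}$ in the worst case. This yields the main result.

**Theorem 1.** *There are $c,C,\varepsilon_0>0$, depending only on $\mathcal F$, such that for all $0<\varepsilon<\varepsilon_0$ and $\sigma\ge\sqrt\varepsilon$,*

$$c\,\lambda\log(2+\sigma^2\lambda)\le\log N(\varepsilon,\sigma)\le C\,\lambda\log(2+\sigma^2\lambda),\qquad\text{where }\lambda=\log(1/\varepsilon).$$

*Proof.* **Upper bound.** Consider two uniform models with ratios $\alpha,\alpha'$ and with $\Delta_K\le C_1^{-K}$, where $C_1\ge C_0$ and $K$ is large. By Lemma 2, their curves are within distance $\eta_0$. Take the polynomial $W$ of Lemma 4 for the first model. Applying (3) to both models gives

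$$2\pi(\alpha'-\alpha)=\operatorname{Im}\int\log W\,d(\mu'-\mu).$$

Truncate the series $\log W=-\sum_{j\ge1}(1-W)^j/j$ after $J=\lfloor cK\rfloor$ terms. For small $c$, the truncation is a polynomial $P$ of degree at most $K$ with $|P|_1\le C^K$. On both curves the remainder is at most $2^{-J}$. If $C_1$ is large, it follows that

$$|\alpha'-\alpha|\le2^{-J}+C^KC_1^{-K}\le e^{-c'K}$$

for a constant $c'>0$. Choose $K=\lceil\lambda/c'\rceil$, apply Lemma 1(b) with $\zeta=C_1^{-K}$, and output the ratio of the selected model. The number of trains used satisfies $\log n\le CK\log(2+\sigma^2K)$, as required.

**Lower bound.** An estimator of accuracy $\varepsilon$ yields a test between any two models whose ratios differ by $3\varepsilon$. Let $K=\lfloor\log(1/(3\varepsilon))/\log A_1\rfloor$, so that $c\lambda\le K\le C\lambda$.

Suppose first that $\sigma^2K\ge(2+eB^2)^2$. Then $\sigma^2K/(eB^2)\ge(\sigma^2K)^{1/2}\ge2$. Lemma 7 with $\delta=3\varepsilon$ and Lemma 1(a) give

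$$N(\varepsilon,\sigma)\ge\tfrac13(\sigma^2K)^{K/4},$$

which implies the claim.

Otherwise $\sigma^2\lambda\le C$, and we only need $\log N\ge c\lambda$. Compare the uniform models of $(f^*,\alpha^*)$ and $(f^*,\alpha^*+3\varepsilon)$. Even if the $U_i$ are revealed, the Kullback–Leibler divergence per train is at most $C\varepsilon^2/\sigma^2\le C\varepsilon$. Pinsker's inequality gives $N\ge c/\varepsilon$. ∎

For fixed $\sigma$, Theorem 1 gives $N=\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$, however large the fixed numbers $k$ and $d$ are. If $\sigma\ge\sqrt\varepsilon$ varies with $\varepsilon$, then polynomially many trains suffice exactly when $\sigma^2=O(1/\log(1/\varepsilon))$.

The next example shows that the assumption of Gaussian noise cannot simply be dropped.

**Example 2.** Let the starting times be uniform, and let the noise in the samples be independent with density $e^{-|z|/\sigma}/(2\sigma)$, where $\sigma$ is fixed and known. Then $O(\varepsilon^{-2})$ trains suffice.

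Indeed, the operator $\mathcal D=\prod_j(1-\sigma^2\partial_j^2)$ inverts convolution with this noise. So $\mathbb E\,\mathcal D\Phi(Y)=\int\Phi\,d\mu$ for polynomials and for smooth compactly supported $\Phi$. A bounded number of trains therefore estimates the moments up to any fixed order to any fixed accuracy. By Lemma 2, this gives with probability at least $5/6$ a pair $(f,\alpha)\in\mathcal F$ whose curve is within $\eta_0$ of the true one.

Take the polynomial $W$ of this pair. Using fixed cutoffs in $x$ and in $W(x)$, form a smooth compactly supported $\Phi$ that equals $\frac1{2\pi}\operatorname{Im}\log W$ where $|x|\le B$ and $|W-1|\le\frac12$. Then $\mathcal D\Phi$ is bounded independently of the pair. By (3) and Chebyshev's inequality, adding to $\alpha$ the average of $\mathcal D\Phi$ over $O(\varepsilon^{-2})$ new trains gives accuracy $\varepsilon$ with conditional probability at least $5/6$.

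We return to Gaussian noise. Formula (3) relies on uniform starting times, whereas the method of [1] uses the curve alone. The next theorem gives the price of not knowing their distribution.

**Theorem 2.** *There is $\gamma>0$, depending only on $\mathcal F$, such that for each fixed $\sigma>0$ and all sufficiently small $\varepsilon$,*

$$\varepsilon^{-\gamma}\le\log\widetilde N(\varepsilon,\sigma)\le\varepsilon^{-4}.$$

*The lower bound holds even if the waveform is known to be $f^*$.*

*Proof.* By Lemmas 2 and 3, the condition $\Delta_K\le C_0^{-K}$ implies $|\alpha-\alpha'|\le CK^{-1/3}$. Lemma 1(b) with $K=\lceil C\varepsilon^{-3}\rceil$ gives the upper bound.

For the lower bound, put $A_2=(k+4)A$, let $K$ be large, and let $|\delta|\le K^{-A_2}$. Write $\mathbf x=\mathbf f^*_{d,\alpha^*}$ and $\mathbf x_\delta=\mathbf f^*_{d,\alpha^*+\delta}$. Then $|\mathbf x_\delta-\mathbf x|\le C|\delta|\le K^{-A}$. On the real polynomials of degree at most $K$ in $x_0,\dots,x_{d-1}$, consider the functional

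$$\mathcal L(P)=\int_0^1(P\circ\mathbf x_\delta-P\circ\mathbf x)\,du .$$

Regarding $P$ as a polynomial on $\mathbb R^D$, we get from (5) and (6) that

$$|\mathcal L(P)|\le C|\delta|K^{2A}\|P\circ\mathbf x\|_{L^2}.$$

By the Riesz representation theorem, there is a polynomial $Q$ in the same space such that

$$\mathcal L(P)=\int_0^1(P\circ\mathbf x)(Q\circ\mathbf x)\,du\ \text{ for all }P,\qquad\|Q\circ\mathbf x\|_{L^2}\le C|\delta|K^{2A}.$$

Apply (6) to $Q$, and then (5) repeatedly to its partial derivatives. The chain rule gives

$$\|Q\circ\mathbf x\|_{C^k}\le C|\delta|K^{(k+3)A}\le CK^{-A}\le\tfrac12 .$$

Since $\mathcal L(1)=0$, the function $p=1+Q\circ\mathbf x$ is an admissible probability density. By the choice of $Q$, the models $(f^*,\alpha^*,p)$ and $(f^*,\alpha^*+\delta,1)$ have $\Delta_K=0$.

Take $\delta=3\varepsilon$ and $K=\lfloor(3\varepsilon)^{-1/A_2}\rfloor$. For small $\varepsilon$, Lemma 1(a) gives $\log\widetilde N\ge\frac14K\log K\ge\varepsilon^{-1/A_2}$. ∎

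## 6. Signal reconstruction

Without noise, the curve determines the waveform whenever $\alpha$ is irrational [1]. With noise, the waveform is exponentially expensive for every ratio, even in the setting of Theorem 1. We measure the error up to a time shift:

$$\operatorname{dist}(f,g)=\min_t\|f(\cdot+t)-g\|_{L^2(\mathbb T)}.$$

**Theorem 3.** *Fix $\sigma>0$ and a ratio $\alpha$ that occurs in $\mathcal F$. Suppose that an estimator based on $n$ trains satisfies $\operatorname{dist}(\hat f,f)\le\varepsilon$ with probability at least $2/3$ in every uniform model with this ratio. If $\varepsilon$ is sufficiently small, then*

$$\log n\ge\varepsilon^{-1/(d(k+1))}.$$

*Proof.* Choose a trigonometric polynomial $g$ with $(g,\alpha)\in\mathcal F$. Let $K$ be large, and put $M=(K+1)^d\ge\deg g$ and $a=M^{-k-1}$. The real trigonometric polynomials with frequencies in $(M,2M]$ form a space of dimension $2M$. On its sphere $\|v\|_{L^2}=a$ we have

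$$\|v\|_{C^k}\le CM^{k+1/2}a=CM^{-1/2},$$

so $(g\pm v,\alpha)\in\mathcal F$. The map

$$v\mapsto\big(m_\beta(g+v,\alpha)-m_\beta(g-v,\alpha)\big)_{|\beta|\le K}$$

is odd and continuous, and it has at most $M$ components. By the Borsuk–Ulam theorem it vanishes at some $v$ on the sphere.

The spectra of $g$ and $v$ are disjoint, so for every $t$,

$$\|(g+v)(\cdot+t)-(g-v)\|_{L^2}^2=\|g(\cdot+t)-g\|_{L^2}^2+\|v(\cdot+t)+v\|_{L^2}^2 .$$

If $|t|_{\mathbb T}\le1/(8M)$, the second term is at least $2a^2$ by Parseval's identity. Otherwise, integrating (1) shows that the first term is at least $\kappa^2|t|_{\mathbb T}^2/(d-1)$, which exceeds $a^2$ for large $M$. Hence $\operatorname{dist}(g+v,g-v)\ge a$.

Take the largest $K$ for which $a>2\varepsilon$, so that $K\ge c\,\varepsilon^{-1/(d(k+1))}$. The estimator then distinguishes two models with $\Delta_K=0$. For small $\varepsilon$, Lemma 1(a) gives $\log n\ge\frac14K\log K$, which proves the claim. ∎

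## 7. Conclusion

Over the class $\mathcal F$, the period can be estimated consistently from short trains at every level of Gaussian noise, but never at a polynomial worst-case rate. For uniform starting times and $\sigma\ge\sqrt\varepsilon$, Theorem 1 determines the logarithm of the required number of trains up to a constant factor. At a fixed noise level, the number becomes exponential in a power of $1/\varepsilon$ if the distribution of the starting times is unknown (Theorem 2). It is at least exponential if the waveform is required (Theorem 3).

We have not optimized the constants in the exponents, and our estimators are not claimed to be computationally efficient. The lower bounds for the period cover every finite smoothness, but not classes of signals with uniform analytic bounds. Analytic curves are pluripolar (see [14] for stronger results), so (4) fails for them. We leave the optimal rate for such classes open.
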